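# The error exponent of the $k$-NN rule in metric spaces and Nagata dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical proofs of strong consistency of the $k$ nearest neighbour ($k$-NN) rule show that, for large $n$, the error exceeds the Bayes error by more than $\varepsilon$ with probability at most $e^{-cn}$, where $c$ does not depend on the distribution. We find the best value of $c$ in every complete separable metric space. If tied neighbours share their vote equally, as in Stone's original definition, it is
$$-\ln\frac{(1+\varepsilon)^s(1-\varepsilon)^{1-s}+(1-\varepsilon)^s(1+\varepsilon)^{1-s}}{2},\qquad s=\frac1{\delta+2},$$
where $\delta\le\infty$ is a version of the Nagata dimension that allows countable decompositions. Thus the dimension can be read off the large deviations of the rule. In non-Archimedean spaces no learning rule has a better exponent. In a Euclidean space, $\delta+1$ is the strict kissing number, and the formula also holds under the tie-breaking of Devroye, Györfi, Krzyżak and Lugosi.

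## Introduction

It is now known in which complete separable metric spaces the $k$-NN classifier is universally consistent: they are the spaces that are sigma-finite dimensional in the sense of Nagata. Sufficiency follows from the work of Preiss [Pr2], Assouad and Quentin de Gromard [AQ], and Cérou and Guyader [CG]; see also [CKP]. Necessity is due to Pestov [P]. In this criterion it only matters that certain dimensions are finite. We ask whether the *value* of the dimension has a statistical meaning.

The value does appear in the proofs of strong consistency. Denote by $R_n$ the error of the rule minus the Bayes error. For distributions with a density in $\mathbb R^D$, the theorem of Devroye and Györfi [DG] and Zhao [Z], as given in [DGL, Theorem 11.1], says that
$$\mathbb P(R_n>\varepsilon)\le 2\exp\left(-\frac{n\varepsilon^2}{72c_D^2}\right)\quad\text{for all large }n,$$
where $c_D$ is the number of cones of angle $\pi/6$ needed to cover $\mathbb R^D$. Devroye, Györfi, Krzyżak and Lugosi [DGKL] obtained a bound of the same form for all distributions, using a randomized tie-breaking.

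Kumari and Pestov [KP] carried the argument over to metric spaces. In Nagata dimension $\delta$, and without ties, their estimate gives the exponent $\varepsilon^2/(72(\delta+1)^2)$. In non-Archimedean spaces, with the tie-breaking of [DGKL], they get a bound of the form $\exp(-c\varepsilon^2n/\ln^2n)$. All these proofs estimate the largest possible influence of one sample point, and they leave open whether the dimension belongs in the answer. The recent work of Györfi, Pestov, Walk and Weiss [GPWW] refines such influence estimates, but it concerns mean errors.

We compute the best distribution-free exponent exactly, for every space, every $\varepsilon\in(0,1)$, and every sequence $k_n\to\infty$ with $k_n/n\to0$. The result is Theorem 2.6. For small $\varepsilon$ the exponent is
$$\frac{2(\delta+1)}{(\delta+2)^2}\,\varepsilon^2+O(\varepsilon^4).$$
So the dimension does belong in the answer, but the exponent decays like $1/\delta$ instead of $1/\delta^2$. The reason is that one cluster of sample points can vote in $\delta+1$ neighbourhoods at once. The cheapest way for the rule to fail is for wrong labels to accumulate in such clusters.

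Sections 1 and 2 introduce the exponent and the dimension. In Section 3 we prove the exponential bound. We cover the misclassified set by balls in which the vote is lost, and apply the Chernoff bound to the multiplicity function of the cover. A sample compression argument in the manner of Littlestone and Warmuth [LW] shows that only $e^{o(n)}$ covers need to be considered. (Compression was applied to another nearest neighbour rule in [HKSW].) In Section 4 we construct measures for which the bound is sharp. Their nested form goes back to Preiss [Pr1] and Pestov [P]. Section 5 treats other tie-breaking strategies in the Euclidean case, and Section 6 lists some questions.

Exact distribution-free exponents are known for the $L^1$ error of histograms [BDGV], and error exponents of empirical risk minimization are studied in [HF]. The closest geometric analogue we know is the theorem of Aldaz [A], which identifies the best measure-independent weak $(1,1)$ constant of the centred maximal operator with the Besicovitch constant.

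## 1. Preliminaries: error exponents

### 1.1. The $k$ nearest neighbour rule

Throughout, $(\Omega,d)$ is a non-empty complete separable metric space. Closed balls and spheres are denoted by $\bar B(x,r)$ and $S(x,r)$, where $r\ge0$. A ball always comes with a specified centre and radius.

A *learning problem* is a Borel probability measure $\mu$ on $\Omega$ together with a Borel function $\eta\colon\Omega\to[0,1]$. The sample consists of i.i.d. pairs $(X_i,Y_i)\in\Omega\times\{0,1\}$, $i\le n$, with $X_i\sim\mu$ and $\mathbb P(Y_i=1\mid X_i)=\eta(X_i)$. Let $g^*=\mathbf 1_{\{\eta\ge1/2\}}$ be the Bayes classifier and $\gamma=|2\eta-1|$ the *margin*. The excess error of a classifier $g_n$ built from the sample is
$$R_n=\int_{\{g_n\ne g^*\}}\gamma\,d\mu.$$

Fix integers $k=k_n\in[1,n]$ with $k_n\to\infty$ and $k_n/n\to0$. Write $\#B$ for the number of $i\le n$ with $X_i\in B$, and let $r_n(x)$ be the least $r$ with $\#\bar B(x,r)\ge k$. Numbers $W_i(x)\in[0,1/k]$ with sum $1$ are *$k$-NN weights* at $x$ if
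$$W_i(x)=1/k\ \text{ when } d(x,X_i)<r_n(x),\qquad W_i(x)=0\ \text{ when } d(x,X_i)>r_n(x).$$
The rule sets $g_n(x)=1$ if $\sum_iW_i(x)Y_i\ge1/2$, and $g_n(x)=0$ otherwise.

Unless stated otherwise, we follow Stone [S] and give equal weights to all sample points on the sphere $S(x,r_n(x))$. By a *tie-breaking* we mean any measurable choice of $k$-NN weights that does not use the labels. It may use auxiliary random variables independent of the data.

For example, in [DGKL] the sample points carry independent uniform marks $Z_i\in[0,1]$, the test point carries a uniform mark $z$, and ties go to the smaller $|Z_i-z|$. The excess error is then averaged over $z$ too.

*Remark 1.1.* If ties are broken by indices, or by a single random order, then the prediction at an atom uses only $k$ labels. For a Dirac measure with noisy labels it is wrong with probability $e^{-o(n)}$, so there is no exponential bound in any space; compare the example in [KP]. When ties have probability zero, all conventions agree.

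### 1.2. The exponent of a learning rule

For $\varepsilon\in(0,1)$, the *error exponent* of a rule in $\Omega$ is
$$\inf_{(\mu,\eta)}\ \liminf_{n\to\infty}\ -\frac1n\ln\mathbb P(R_n>\varepsilon).$$
It is the supremum of all $c$ such that, in every learning problem, $\mathbb P(R_n>\varepsilon)\le e^{-cn}$ from some $n$ on. For the $k$-NN rule we denote it by $\mathcal E(\Omega,\varepsilon)$.

The following benchmark is a standard consequence of the work of Chernoff [C] and Hoeffding [H].

**Proposition 1.2.** *In every $\Omega$, the largest error exponent of a learning rule is $-\frac12\ln(1-\varepsilon^2)$.*

*Proof.* Take any rule, and let $\mu$ be a Dirac measure. Under fair labels, one of the two predictions at the atom, say $1$, has probability at least $1/2$ for infinitely many $n$. Also $|\sum Y_i-n/2|\le\sqrt n$ with probability at least $3/4$. Let $\varepsilon<\gamma<1$, $p=(1-\gamma)/2$ and $q=1-p$. Comparing likelihoods, for $\eta\equiv p$ and these $n$ we get
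$$\mathbb P(R_n>\varepsilon)\ge\tfrac14(1-\gamma^2)^{n/2}(p/q)^{\sqrt n}.$$
Now let $\gamma\downarrow\varepsilon$.

Conversely, enumerate a countable algebra generating the Borel sets, and minimize the empirical error over the indicators of its first $n$ members. The best of these classifiers has excess error $o(1)$. One with excess error above $\varepsilon$ can be chosen only if a sum of $n$ i.i.d. variables in $[-1,1]$, of mean at most $-\varepsilon+o(1)$, is non-negative. By [H, Theorem 1], this has probability at most $(1-\varepsilon^2+o(1))^{n/2}$. Take the union over the $n$ candidates. ∎

### 1.3. The function $\Psi_s$

For $s\in[0,1/2]$ and $\gamma\in[0,1)$, put $p=(1-\gamma)/2$, $q=(1+\gamma)/2$, and
$$\Psi_s(\gamma)=p^{1-s}q^s+p^sq^{1-s}=\sqrt{1-\gamma^2}\,\cosh\big((1-2s)\operatorname{artanh}\gamma\big).$$
We have $\Psi_s(0)=1$, $\Psi_0\equiv1$ and $\Psi_{1/2}(\gamma)=\sqrt{1-\gamma^2}$. For $\gamma>0$ the value is strictly decreasing in $s$.

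Weighted geometric means are concave, so $\Psi_s$ is concave in $\gamma$. Its derivative at $0$ vanishes, so it is also non-increasing.

**Lemma 1.3.** *Let $\delta\ge0$, $s=1/(\delta+2)$, $\gamma\in[0,1)$ and $t=s\ln(q/p)$. If $\xi$ takes values $\pm1$ and $\mathbb E\xi\le-\gamma$, then*
$$\mathbb Ee^{tw\xi}\le\Psi_s(\gamma)\quad\text{for every }w\in[1,\delta+1].$$

*Proof.* The left side is at most $pe^{tw}+qe^{-tw}$, which is convex in $w$. Since $(\delta+1)s=1-s$, this function equals $\Psi_s(\gamma)$ at both endpoints. ∎

## 2. Stars and the sigma-dimension

The aim of this section is to define the dimension that enters the formula and to state the main result.

**Definition 2.1.** For $N\ge2$, an *$N$-star* consists of a *hub* $y$ and *leaves* $x_1,\dots,x_N$ such that $d(x_i,y)<d(x_i,x_j)$ whenever $i\ne j$.

The $N+1$ vertices of a star are distinct. A small perturbation of a star is again a star.

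A family of closed balls is *disconnected* if none of them contains the centre of another. The next fact is well known.

**Lemma 2.2.** *Every finite family of closed balls has a disconnected subfamily covering all the centres. If $N\ge2$ balls of a disconnected family contain a point $y$, their centres are the leaves of an $N$-star with hub $y$.*

*Proof.* Go through the balls in order of non-increasing radius, and keep a ball if its centre is not covered by those already kept. The resulting family is as required. In any disconnected family, if $y\in\bar B(x_i,r_i)$ then $d(x_i,y)\le r_i<d(x_i,x_j)$ for $j\ne i$. ∎

Conversely, the balls $\bar B(x_i,d(x_i,y))$ of a star form a disconnected family. By the description of Nagata dimension through disconnected families [CKP, Proposition 7.2], a set $Q$ therefore has Nagata dimension at most $\delta$ in $\Omega$ on the scale $\rho$ exactly when no $(\delta+2)$-star has its leaves in $Q$ and all $d(x_i,y)<\rho$.

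The last restriction is void if $\operatorname{diam}Q<\rho$, and a separable space can be cut into countably many sets of small diameter. So we may forget about scales:

- $\Omega$ is *sigma-finite dimensional* if it is a countable union of sets $Q_j$, where $Q_j$ contains the leaves of no $N_j$-star of $\Omega$, for some $N_j$.
- A subspace has *Nagata dimension at most $\delta$ in itself* if it contains no $(\delta+2)$-star.

Both properties of a subset pass to its closure.

**Definition 2.3.** If $\Omega$ is sigma-finite dimensional, its *sigma-dimension* $\dim_\sigma\Omega$ is the least integer $\delta\ge0$ such that $\Omega$ is a countable union of subspaces, each of Nagata dimension at most $\delta$ in itself. If there is no such $\delta$, or if $\Omega$ is not sigma-finite dimensional, then $\dim_\sigma\Omega=\infty$.

By the Baire theorem, $\dim_\sigma\Omega=N-1$ whenever $\Omega$ has no $(N+1)$-star and every non-empty open set contains an $N$-star.

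**Example 2.4.** Let $\tau_D$ be the *strict kissing number*: the largest number of unit vectors in $\mathbb R^D$ with pairwise angles greater than $60^\circ$. Such vectors are the leaves of a star with hub $0$. Conversely, $|a-b|>\max\{|a|,|b|\}$ forces the angle between $a$ and $b$ to exceed $60^\circ$. Hence $\dim_\sigma\mathbb R^D=\tau_D-1$. We have $\tau_1=2$, $\tau_2=5$, $\tau_3=12$, and $\tau_D$ grows exponentially with $D$.

**Example 2.5.** A space is non-Archimedean exactly when it has no $2$-star, so such spaces have sigma-dimension $0$. So do all countable spaces, including the sequence of infinite Nagata dimension considered in [KP].

The disjoint union of the Euclidean unit balls of all dimensions, with distance $2$ between points of different balls, is sigma-finite dimensional and has $\dim_\sigma=\infty$. The Heisenberg group with the Cygan–Korányi metric is not sigma-finite dimensional [KP], so it also has $\dim_\sigma=\infty$.

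**Theorem 2.6.** *Let $\Omega$ be a non-empty complete separable metric space, let $k_n\to\infty$ and $k_n/n\to0$, and let $0<\varepsilon<1$. Then*
$$\mathcal E(\Omega,\varepsilon)=-\ln\Psi_s(\varepsilon),\qquad s=\frac1{\dim_\sigma\Omega+2},$$
*where $s=0$ if $\dim_\sigma\Omega=\infty$.*

The two inequalities are proved in Sections 3 and 4. Together with Proposition 1.2, the theorem gives the following.

**Corollary 2.7.** *Fix any $\varepsilon\in(0,1)$.*

1. *The number $\mathcal E(\Omega,\varepsilon)$ determines $\dim_\sigma\Omega$.*
2. *The $k$-NN rule has a positive error exponent if and only if $\dim_\sigma\Omega<\infty$.*
3. *It has the largest error exponent among all learning rules if and only if $\Omega$ is sigma-finite dimensional and is a countable union of non-Archimedean subspaces.*

By Example 2.5, the condition in (2) is strictly stronger than the criterion for universal consistency.

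## 3. The exponential bound

Here we prove that $\mathcal E(\Omega,\varepsilon)\ge-\ln\Psi_s(\varepsilon)$. There is nothing to prove in infinite dimension. Fix an integer $\delta\ge0$, put $s=1/(\delta+2)$, and fix a learning problem $(\mu,\eta)$ and a number $\theta\in(0,1)$.

**Definition 3.1.** A *core* is a finite union $K$ of disjoint non-empty compact *pieces* $K_j$, with numbers $\gamma_j\in[0,1)$ and an integer $M\ge1$, such that:

1. $\mu(K)\ge1-\theta$;
2. on each $K_j$, the function $g^*$ is constant and $\gamma_j\le\gamma\le\gamma_j+\theta$;
3. no piece contains a $(\delta+2)$-star, or all the leaves of an $(M+1)$-star of $\Omega$.

A core exists if $\dim_\sigma\Omega\le\delta$. Indeed, the two countable covers behind Definition 2.3 may be taken closed. Refine them to a countable Borel partition whose members satisfy (2). Then keep finitely many members and approximate them from inside by compact sets. We may also require each piece to lie in one member of any prescribed countable Borel partition.

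Given a core, put
$$t_j=s\ln\frac{1+\gamma_j}{1-\gamma_j},\qquad T=M\max_jt_j.$$
Let $r>0$ be any number so small that distinct pieces are more than $2r$ apart and the set
$$U=\{x:0<d(x,K)\le r\}\quad\text{satisfies}\quad e^T\mu(U)\le\theta.$$
Call a closed ball *small* if its centre is in $K$ and its radius is at most $r$. A small ball centred in $K_j$ lies in $K_j\cup U$, and small balls centred in different pieces are disjoint. By Lemma 2.2, every disconnected family $\mathcal B$ of small balls satisfies
$$\sum_{B\in\mathcal B}\mathbf 1_B\le\delta+1\ \text{ on }K,\qquad\sum_{B\in\mathcal B}\mathbf 1_B\le M\ \text{ on }\Omega.\tag{1}$$

We count every point outside the core as a wrong vote. Let $\xi(x,y)=-1$ if $x\in K$ and $y=g^*(x)$, and let $\xi(x,y)=1$ otherwise. Write $\xi_i=\xi(X_i,Y_i)$ and $\xi(B)=\sum_{X_i\in B}\xi_i$.

Assume $k\ge4$ and put $\ell=\sqrt k-1$. A small ball $B$ is *bad* if
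$$\#B\ge\ell\quad\text{and}\quad\xi(B)\ge-\#B/\ell.$$
Let $A_n$ be the set of centres of bad balls, and let $A_n'=\{x\in K:\#\bar B(x,r)<k\}$.

**Lemma 3.2.** *Let $x\in K$ and $g_n(x)\ne g^*(x)$. With Stone's weights, $x\in A_n\cup A_n'$. The same holds with arbitrary $k$-NN weights if the sphere $S(x,r_n(x))$ carries at most one sample point from the piece containing $x$.*

*Proof.* Suppose $x\notin A_n'$, so that $r_n(x)\le r$. Every sample point in $\bar B(x,r)$ whose label differs from $g^*(x)$ has $\xi_i=1$. These points have total weight at least $1/2$, so $\sum_iW_i(x)\xi_i\ge0$.

Let $B^\circ$ and $B$ be the open and closed balls of radius $r_n(x)$ about $x$. Note that $\#B\ge k\ge\ell$. Stone's weights on the sphere equal $\lambda/k$ for some $\lambda\in(0,1]$, and so
$$(1-\lambda)\,\xi(B^\circ)+\lambda\,\xi(B)\ge0,\qquad(1-\lambda)\,\#B^\circ+\lambda\,\#B=k.$$
If $\xi(B)\ge0$, then $B$ is bad. Otherwise $\xi(B^\circ)>0$, and there are two cases.

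- If $\#B^\circ\ge\sqrt k$, then the smallest closed ball about $x$ containing the sample points of $B^\circ$ is bad.
- If $\#B^\circ<\sqrt k$, then $\lambda\xi(B)\ge-\sqrt k$ and $\lambda\#B\ge k-\sqrt k=\ell\sqrt k$. Hence $B$ is bad.

In the setting of the second assertion, at most one point on the sphere has $\xi_i=-1$. Therefore
$$\xi(B)=k\sum_iW_i(x)\xi_i+\sum_{X_i\in B\setminus B^\circ}(1-kW_i(x))\xi_i\ge-1,$$
and $B$ is bad. ∎

The main estimate does not refer to the rule at all.

**Proposition 3.3.** *For every core and every $a\in[0,1)$,*
$$\limsup_{n\to\infty}\ \mathbb P\Big(\int_{A_n\cup A_n'}\gamma\,d\mu>a+2\theta\Big)^{1/n}\le\Psi_s(a)+2\theta.$$

*Proof.* Denote the event by $\mathcal A_n$. Partition $K$ into finitely many Borel *cells* of diameter at most $r$, say $c$ of them. Let $\underline\gamma$ equal $\gamma_j$ on $K_j$ and $0$ off $K$. Put
$$L=T+\ln(1/\theta),\qquad m=\lfloor Mn/\ell\rfloor=o(n),\qquad J_n=\sum_{i\le m}\binom ni=e^{o(n)}.$$

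A *certificate* is a pair $(\mathcal B,V)$, where $\mathcal B$ is a disconnected family of at most $m$ small balls and $V$ is a union of cells, such that
$$\int_G\underline\gamma\,d\mu\ge a,\qquad\text{where }G=V\cup\Big(K\cap\bigcup\mathcal B\Big).$$
This notion does not involve the sample. For a ball $B$ centred in $K_j$ write $t_B=t_j$. To a certificate we attach the function
$$\phi(x,y)=\xi(x,y)\sum_{B\in\mathcal B}t_B\mathbf 1_B(x)-L\,\mathbf 1_V(x).$$
By (1), $\phi\le T$.

*Step 1: one certificate.* Let $(X,Y)$ have the law of a sample pair, and consider $\mathbb E[e^{\phi(X,Y)}\mid X=x]$.

- On $V$ it is at most $e^{T-L}=\theta$.
- On $U$ it is at most $e^T$.
- If $x\in K_j\cap(G\setminus V)$, then $\phi=t_jw\xi$ with $1\le w\le\delta+1$, and $\xi$ has conditional mean $-\gamma(x)\le-\gamma_j$. Lemma 1.3 gives the bound $\Psi_s(\gamma_j)$.
- At all other points it equals $1=\Psi_s(0)$.

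Since $\Psi_s$ is non-negative, concave and non-increasing, Jensen's inequality gives
$$\mathbb Ee^{\phi(X,Y)}\le\int\Psi_s(\underline\gamma\mathbf 1_G)\,d\mu+2\theta\le\Psi_s(a)+2\theta.\tag{2}$$

*Step 2: finding a certificate.* Fix a sample in $\mathcal A_n$. For $x\in A_n$, let $B_x$ be the bad ball about $x$ of least radius. This radius is one of the numbers $d(x,X_i)$, so it exists and is a Borel function of $x$ and the sample.

Draw an independent auxiliary sample $X_1',\dots,X_n'$ from $\mu$. Apply the procedure of Lemma 2.2 to the balls $B_{X_i'}$ with $X_i'\in A_n$, taking equal radii in the order of indices. We obtain a disconnected family $\mathcal B=\{B_{X_i'}:i\in I\}$ covering every $X_i'$ that lies in $A_n$. By (1),
$$|I|\,\ell\le\sum_{B\in\mathcal B}\#B\le Mn,$$
so $|I|\le m$.

We claim that, for large $n$, with probability at least $1/2$ over the auxiliary sample,
$$\mu\Big(A_n\setminus\bigcup\mathcal B\Big)\le\theta.\tag{3}$$
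To see this, fix an index set $I_0$ with $|I_0|\le m$, and condition on points $X_i'\in A_n$, $i\in I_0$. If the set $A_n\setminus\bigcup_{i\in I_0}B_{X_i'}$ has measure greater than $\theta$, then the remaining auxiliary points all avoid it with probability at most $(1-\theta)^{n-m}$. They do avoid it when $I=I_0$. So (3) fails with probability at most $J_n(1-\theta)^{n-m}$. This bound tends to $0$ and does not depend on the sample.

Let $V$ be the union of the cells containing fewer than $k$ sample points. Then $A_n'\subseteq V$. If (3) holds, then
$$\int_G\underline\gamma\,d\mu\ge\int_{A_n\cup A_n'}\gamma\,d\mu-2\theta>a,$$
so $(\mathcal B,V)$ is a certificate. Because its balls are bad,
$$\sum_{i=1}^n\phi(X_i,Y_i)=\sum_{B\in\mathcal B}t_B\,\xi(B)-L\,\#V\ge-\frac{Tn}\ell-Lck=:-b_n,\tag{4}$$
and $b_n=o(n)$.

*Step 3: counting certificates.* Now fix the auxiliary sample instead. Consider all certificates whose balls $B_i$, $i\in I$, are centred at the points $X_i'$, for some index set $I$ with $|I|\le m$. The *type* of such a certificate consists of $I$, $V$, and the integers $\lfloor n\mu(B_i)\rfloor$, $i\in I$. By (1), these integers add up to at most $Mn$. So the number of types is at most
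$$2^cJ_n\binom{Mn+m}m=e^{o(n)}.$$

Fix a type that occurs. For $i\in I$, the closed balls about $X_i'$ with the prescribed value of $\lfloor n\mu(B)\rfloor$ form a chain. The union and the intersection of this chain are limits of monotone sequences of its members. Their difference is therefore a Borel set of measure at most $1/n$. Let $\Delta$ be the union of these differences over $i\in I$. Then $\mu(\Delta)\le m/n$, and all certificates of the given type have the same function $\phi$ for $x\notin\Delta$.

Let $\phi^+$ be this common function for $x\notin\Delta$, and let $\phi^+=T$ for $x\in\Delta$. It dominates every $\phi$ of the type and does not depend on the labelled sample. By (2) and Markov's inequality,
$$\mathbb P\Big(\sum_{i=1}^n\phi^+(X_i,Y_i)\ge-b_n\Big)\le e^{b_n}\Big(\Psi_s(a)+2\theta+e^T\frac mn\Big)^n.$$

If $\mathcal A_n$ and (3) both hold, then by (4) the event on the left occurs for some type. Sum over the types and integrate over the auxiliary sample. Together with Step 2, this gives
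$$\tfrac12\,\mathbb P(\mathcal A_n)\le e^{o(n)}\big(\Psi_s(a)+2\theta+o(1)\big)^n.\qquad∎$$

Now let $\delta=\dim_\sigma\Omega$ and $\theta<\varepsilon/3$. By Lemma 3.2,
$$R_n\le\theta+\int_{A_n\cup A_n'}\gamma\,d\mu.\tag{5}$$
Apply Proposition 3.3 with $a=\varepsilon-3\theta$, and let $\theta\downarrow0$. We obtain $\limsup_n\mathbb P(R_n>\varepsilon)^{1/n}\le\Psi_s(\varepsilon)$, which is the required inequality.

*Remark 3.4.* The same bound holds if the number of neighbours is any measurable function of the test point and the labelled sample with values in $[k_n,k_n']$, where $k_n'/n\to0$. One defines $\ell$ using $k_n$, and $A_n'$ and $V$ using $k_n'$. Thus cross-validation or local adaptation within such a range cannot lower the exponent.

## 4. Sharpness of the bound

For $\dim_\sigma\Omega=0$, the inequality $\mathcal E(\Omega,\varepsilon)\le-\ln\Psi_s(\varepsilon)$ is contained in Proposition 1.2. In the other cases we build a measure in which a small set holds half of the votes at almost every point. This will happen for infinitely many sample sizes.

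Say that a Borel set $H$ *controls* a point $x$ *at the level* $\alpha$ if some closed ball $B$ centred at $x$ satisfies $\mu(B)\le\alpha$ and $\mu(B\cap H)\ge\alpha/2$.

**Lemma 4.1.** *Let $n_j\to\infty$, and let $H_j$, $C_j$ be Borel sets such that $H_j$ controls every point of $C_j$ at the level $k_{n_j}/n_j$. Suppose that $\mu(H_j)\to s\in[0,1/2]$. Let $\gamma\in(0,1)$ satisfy $\gamma\liminf_j\mu(C_j)>\varepsilon$, and let $\eta\equiv(1-\gamma)/2$. Then, under every tie-breaking,*
$$\liminf_{j\to\infty}\mathbb P(R_{n_j}>\varepsilon)^{1/n_j}\ge\Psi_s(\gamma).$$

*Proof.* We use a change of measure. With $p,q$ as in Section 1.3, put
$$u=\frac{p^{1-s}q^s}{\Psi_s(\gamma)}\in(0,1/2],$$
and fix $v\in(1-u,1)$. Write $n=n_j$ and $H=H_j$. Let $\mathbb Q$ be the law under which the regression function is $v$ on $H$ and $u$ off $H$. The points $X_i$ and any auxiliary variables keep their original law. The variable $R_n=\gamma\,\mu\{g_n=1\}$ still refers to the original problem.

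Take $x\in C_j$ and a ball $B$ witnessing that $H$ controls $x$. The total weight of $B$ is $\min\{\#B,k\}/k$, and no single weight exceeds $1/k$. So the total weight $w$ of $H$ satisfies
$$kw\ge\min\{\#B,k\}-\#(B\setminus H)=\#(B\cap H)-(\#B-k)_+.$$
The binomial variables $\#(B\cap H)$ and $\#B$ have variances at most $k$. The first has mean at least $k/2$, and the second has mean at most $k$. Hence $\mathbb E(\frac12-w)_+\le2/\sqrt k$.

Given the weights and the points $X_i$, the vote $\sum_iW_i(x)Y_i$ has $\mathbb Q$-mean $u+(v-u)w$ and variance at most $1/k$. Since $v>u$ and $(u+v)/2>1/2$, it follows that $\mathbb Q(g_n(x)=0)\to0$ uniformly over $x\in C_j$. By Fubini's theorem and Markov's inequality, $\mathbb Q(R_n>\varepsilon)\to1$.

Let $\mathrm{kl}(\cdot,\cdot)$ denote the relative entropy of Bernoulli laws. The relative entropy of $\mathbb Q$ with respect to $\mathbb P$ is
$$\mathrm{KL}=n\big[\mu(H)\,\mathrm{kl}(v,p)+(1-\mu(H))\,\mathrm{kl}(u,p)\big].$$
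Every event $\mathcal A$ satisfies the standard inequality $\mathbb Q(\mathcal A)\ln(1/\mathbb P(\mathcal A))\le\mathrm{KL}+\ln2$. Apply it to $\{R_n>\varepsilon\}$, let $j\to\infty$, and then let $v\downarrow1-u$. We get
$$\begin{aligned}\limsup_j-\frac1{n_j}\ln\mathbb P(R_{n_j}>\varepsilon)&\le s\,\mathrm{kl}(1-u,p)+(1-s)\,\mathrm{kl}(u,p)\\&=u\ln\frac u{p^{1-s}q^s}+(1-u)\ln\frac{1-u}{p^sq^{1-s}}\\&=-\ln\Psi_s(\gamma).\qquad∎\end{aligned}$$

Next we need a supply of stars. Part (b) of the following lemma, and the method of proof, are in [P].

**Lemma 4.2.** (a) *Suppose $\Omega$ is sigma-finite dimensional, and let $N$ be an integer with $2\le N\le\dim_\sigma\Omega+1$. There is a non-empty closed set $F$ each of whose non-empty relatively open subsets contains an $N$-star.*

(b) *Suppose $\Omega$ is not sigma-finite dimensional. There is a non-empty closed set $F$ each of whose non-empty relatively open subsets contains, for every $N$, the leaves of an $N$-star of $\Omega$.*

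*Proof.* Call a set *thin* if it lacks the property claimed for the relatively open subsets. In both cases, $\Omega$ is not a countable union of thin sets. Let $O$ be the union of all open sets that are countable unions of thin sets. By the Lindelöf property, $O$ is itself such a union, so $F=\Omega\setminus O$ is non-empty. If $O'$ is open and $O'\cap F$ is thin, then $O'$ is a countable union of thin sets, and hence $O'\cap F=\emptyset$. ∎

In both cases $F$ has no isolated points. Moreover, if all the leaves of a star are close to a given point, so is the hub.

**Proposition 4.3.** *In either case of Lemma 4.2 there are a probability measure $\mu$, integers $n_j\to\infty$, and Borel sets $H_j$, $C_j$ such that $H_j$ controls every point of $C_j$ at the level $k_{n_j}/n_j$. They can be chosen so that:*

- *in case* (a), *$\mu$ is non-atomic, $\mu(C_j)\to1$ and $\mu(H_j)\to1/(N+1)$;*
- *in case* (b), *$\liminf_j\mu(C_j)\ge1-\theta$ and $\mu(H_j)\to0$, for any prescribed $\theta>0$.*

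*Proof.* In case (a), put $N_j=N$. In case (b), choose $N_j\ge2$ with $\sum_j1/(N_j+1)\le\theta$. We construct finite sets $S_j$, probability measures $\mu_j$ on $S_j$, and radii $\rho_j$. Start with a single point of $F$, and with $\rho_0=1$ and $n_0=0$.

At stage $j\ge1$, choose $n_j>n_{j-1}$ so large that $\alpha_j=k_{n_j}/n_j$ satisfies
$$|S_{j-1}|\,(N_j+1)\,\alpha_j\le1/j.$$
For each $v\in S_{j-1}\cap F$, choose
$$\left\lfloor\frac{2\mu_{j-1}\{v\}}{(N_j+1)\alpha_j}\right\rfloor$$
new $N_j$-stars inside $\bar B(v,\rho_{j-1}/2)$. Their leaves must lie in $F$, and in case (a) so must their hubs. We also require the diameter of each new star to be smaller than its distance to $S_{j-1}$ and to every other new star. This is achieved by first picking distinct points of $F\setminus S_{j-1}$ near the points $v$, and then taking one star very close to each.

Transfer the mass $\alpha_j/2$ from $v$ to each vertex of each of its stars, and leave the remainder at $v$. Points of $S_{j-1}\setminus F$ keep their mass. This defines $\mu_j$ on the union $S_j$ of $S_{j-1}$ and the new stars.

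Finally, choose $0<\rho_j\le\rho_{j-1}/2$ so that any two distinct numbers in $\{d(v,v'):v,v'\in S_j\}$ differ by more than $4\rho_j$. In particular, the balls $D_v=\bar B(v,\rho_j)$, $v\in S_j$, are disjoint.

The transfers define a Markov chain $\zeta_j\sim\mu_j$ with $d(\zeta_j,\zeta_{j+1})\le\rho_j/2$. By completeness it converges to a random point $\zeta$, and $d(\zeta,\zeta_j)\le\rho_j$. Let $\mu$ be the law of $\zeta$. At every stage $j$, the measure $\mu$ is carried by the balls $D_v$, and $\mu(D_v)=\mu_j\{v\}$.

Let $H_j$ be the union of the balls $D_v$ over the hubs of the stars of stage $j$. Let $C_j$ be their union over all the vertices of these stars. To check control, let $v$ be a vertex of such a star, with hub $y$, and let $x\in D_v$.

Every point of $S_j\setminus\{v,y\}$ is farther from $v$ than $y$ is, and hence farther by more than $4\rho_j$. So the ball
$$B=\bar B\big(x,\,d(v,y)+2\rho_j\big)$$
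contains $D_v\cup D_y$ and misses all the other balls of stage $j$. This includes the case $v=y$. Thus $\mu(B)\le\alpha_j$ and $\mu(B\cap H_j)=\alpha_j/2$, as required.

Clearly $\mu(H_j)=\mu(C_j)/(N_j+1)$. The mass outside $C_j$ consists of the remainders, which total at most $1/j$, and of $\mu_{j-1}(S_{j-1}\setminus F)$. The latter is zero in case (a). In case (b) it sits on hubs of earlier stages, so it is at most $\sum_i1/(N_i+1)\le\theta$. In case (a), every $D_v$ has mass at most $1/j$, so $\mu$ has no atoms. ∎

*End of the proof of Theorem 2.6.* In case (a), Lemma 4.1 applies with $s=1/(N+1)$ and any $\gamma\in(\varepsilon,1)$. Letting $\gamma\downarrow\varepsilon$ gives
$$\mathcal E(\Omega,\varepsilon)\le-\ln\Psi_{1/(N+1)}(\varepsilon).$$
If $1\le\dim_\sigma\Omega<\infty$, take $N=\dim_\sigma\Omega+1$. If $\dim_\sigma\Omega=\infty$, let $N\to\infty$.

In case (b), choose $\theta>0$ and $\gamma<1$ with $(1-\theta)\gamma>\varepsilon$. Lemma 4.1 with $s=0$ gives $\mathcal E(\Omega,\varepsilon)=0$. ∎

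## 5. Other tie-breakings in the Euclidean case

We now show that in $\mathbb R^D$ the answer does not depend on Stone's convention. In particular, we obtain the best exponent for the classifier of [DGKL].

**Theorem 5.1.** *Let $s=1/(\tau_D+1)$. Under the tie-breaking of Devroye, Györfi, Krzyżak and Lugosi, the error exponent of the $k$-NN rule in the Euclidean space $\mathbb R^D$ equals $-\ln\Psi_s(\varepsilon)$. If only non-atomic measures $\mu$ are admitted, the exponent has this value under every tie-breaking.*

For $D=1,2,3$ and $\varepsilon\to0$, the exponent is asymptotic to $\frac49\varepsilon^2$, $\frac5{18}\varepsilon^2$ and $\frac{24}{169}\varepsilon^2$ respectively.

The proof rests on the fact that, piece by piece, Euclidean ties come only from atoms.

**Lemma 5.2.** *Every Borel probability measure $\mu$ on $\mathbb R^D$ is carried by countably many disjoint Borel sets $Q$, each of which is either a single atom or satisfies*
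$$\mu(Q\cap S(x,\rho))=0\quad\text{for all }x\in Q\text{ and }\rho\ge0.\tag{6}$$

*Proof.* The functions $a|x|^2+\langle b,x\rangle+c$ form a vector space of dimension $D+2$. Let $\mathcal V$ be the family of common zero sets of its subspaces. This family contains $\mathbb R^D$, is closed under intersection with spheres, and has no infinite strictly decreasing chain.

Let $Q_0$ be a Borel set of positive measure containing no atom. Choose a minimal $V\in\mathcal V$ with $\mu(Q_0\cap V)>0$, and put $Q=Q_0\cap V$. For $x\in Q$ and $\rho>0$, the set $V\cap S(x,\rho)$ misses $x$, so it is a proper subset of $V$. Minimality gives (6). For $\rho=0$, (6) holds because $Q_0$ has no atoms.

Now remove the atoms of $\mu$, and take a maximal disjoint family of sets of positive measure satisfying (6). It is countable, and by the above it exhausts the remaining mass. ∎

*Proof of Theorem 5.1.* Lemma 4.1 holds under every tie-breaking, and the measure in Proposition 4.3(a) is non-atomic. So both exponents are at most $-\ln\Psi_s(\varepsilon)$.

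For the reverse inequality, put $\delta=\tau_D-1\ge1$. Choose a core $K$ each of whose pieces lies in one of the sets of Lemma 5.2.

Suppose first that $\mu$ is non-atomic. By (6) and Fubini's theorem, almost surely, for $\mu$-almost every $x\in K$, no two sample points from the piece of $x$ are equidistant from $x$. The second part of Lemma 3.2 then gives (5) almost surely, and we conclude as in Section 3.

Now let $\mu$ be arbitrary, and use the tie-breaking of [DGKL]. Let $\Lambda$ be the finite set of atoms in $K$; each of them is a piece. Consider the closed subspace
$$\Omega'=(\mathbb R^D\times\{0\})\cup(\Lambda\times[1,2])\subseteq\mathbb R^{D+1}.$$
Define $\pi\colon\mathbb R^D\times[0,1]\to\Omega'$ by $\pi(x,z)=(x,1+z)$ for $x\in\Lambda$, and $\pi(x,z)=(x,0)$ otherwise. The pairs $(\pi(X_i,Z_i),Y_i)$ form a sample from a learning problem on $\Omega'$.

The set $\pi(K\times[0,1])$ is a core for this problem, with the same $\delta$ and with $M=\tau_{D+1}$, because a segment contains no $3$-star. Take $r<1$ small enough for both cores, and form $A_n$ and $A_n'$ in $\Omega'$.

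Let $x\in K$ and $\pi(x,z)\notin A_n'$.

- If $x\in\Lambda$, the $r$-ball about $\pi(x,z)$ lies in the segment over $x$ and contains at least $k$ sample points. The rule selects the $k$ of them nearest to $\pi(x,z)$.
- If $x\notin\Lambda$, the $r$-balls about $x$ and $\pi(x,z)$ contain the same sample points, at the same distances.

In both cases the rule uses $k$-NN weights at $\pi(x,z)$ in $\Omega'$. Almost surely, for almost every $(x,z)$, there are no ties within the piece of $\pi(x,z)$. This follows from (6) and the uniformity of the marks. So the second part of Lemma 3.2 gives (5) in $\Omega'$, and Proposition 3.3 finishes the proof. ∎

## 6. Open questions

**Question 6.1.** What is the exponent under the tie-breaking of [DGKL] in a general metric space? When $\dim_\sigma\Omega\ge1$, Section 4 shows that it is at most the value in Theorem 2.6. We have proved equality with a positive value only for Euclidean spaces.

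**Question 6.2.** The measure in Proposition 4.3 depends on $(k_n)$, and it is extremal along a subsequence of sample sizes. In which spaces is there one measure that is extremal for every $(k_n)$ and along all $n$?

**Question 6.3.** The moving window rule uses balls of equal radii, whose multiplicity is governed by the de Groot dimension discussed in [KP]. Is there an exact formula for the error exponent of that rule, for instance in the Heisenberg group?
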